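# Existence and Limits of Simultaneously Tight Couplings for Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponentiated maximal leakage of a channel is a lower bound on the expected number of distinct values in any coupling of its rows. Makur and Singh use couplings that attain this bound to control leakage over Bayesian networks. For general alphabets, they require the second-largest entries of the columns to sum to at most one. We study how far existence extends for $k$ parallel copies of a finite network. Fix nested sets of nodes. Suppose that the maximum-likelihood guess of the source from each set is unique, and that it can be wrong whatever the source and the preceding set are. We prove that, for all large $k$, one coupling attains the bound exactly for all the sets at once. For a single set, this covers almost every channel, although the sum above grows exponentially in $k$. Examples show that neither the nesting nor either hypothesis can be dropped, and that our blocklength has the optimal dependence on the likelihood margin. When ties are allowed, existence can encode the Shannon capacity of a graph. In particular, we construct a channel whose $k$-fold product attains the bound if and only if $k$ is even.

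## I. Introduction

Couplings are a standard tool for following information through a network. One runs the network from every value of the source on a common probability space and records where the runs agree. For maximal leakage, the relevant statistic is the number of distinct values among the runs.

Let $W$ be a channel between finite alphabets with rows $P_x$, $x\in\mathcal X$. For a fully supported input, its maximal leakage [3] is $\log\tau_{\max}(W)$, where
$$\tau_{\max}(W)\triangleq\sum_y\max_xP_x(y).$$
Every coupling $(\omega_x)_{x\in\mathcal X}$ with $\omega_x\sim P_x$ satisfies
$$\mathbb E\,\big|\{\omega_x:x\in\mathcal X\}\big|=\sum_y\mathbb P\Big(\bigcup_x\{\omega_x=y\}\Big)\ge\tau_{\max}(W).\tag{1}$$
We call a coupling *tight* if equality holds, and a channel tight if it has such a coupling.

Makur and Singh [1] derive leakage bounds over Bayesian networks from tight couplings. They assume that $\tau_{\max_2}(W)$, the sum of the second-largest entries of the columns, is at most one, and they relax this for four inputs. They ask how much further it can be relaxed, and which channels are tight.

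Their simultaneous coupling theorem raises another question. It couples the joint laws of two variables, but guarantees tightness for only one marginal. Their node-by-node argument, meanwhile, passes through a nested family of sets of nodes. Can one coupling be tight for the whole family?

*Main Contributions.* We study these questions for $k$ independent copies of a network, each with its own input, so that $|\mathcal X|^k$ distributions must be coupled.

1. Under two conditions on maximum-likelihood decoding, one coupling is exactly tight for an entire nested family once $k$ is large (Theorem 1). For almost every cascade and large $k$, one coupling is tight for every set of nodes (Corollary 2).
2. The conclusion can fail at every blocklength if the nesting or either condition is removed. The logarithmic dependence of the blocklength on the likelihood margin is also necessary (Theorems 2 and 3).
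3. For every graph without isolated vertices, we construct channels whose products are tight exactly when the strong powers of the graph have small enough fractional chromatic number (Theorem 3).

### A. Related Literature

For two distributions, tight couplings are maximal couplings. They always exist simultaneously along a nested family, by results of Griffeath [4] and Goldstein [5]. Polyanskiy and Wu [6] use the two-level case for Bayesian networks and note that it fails for non-nested sets. The two-level case is extended to many distributions in [2, Theorem 5], for the different objective of making all runs agree.

The condition $\tau_{\max_2}\le1$ comes from [2], and a matching construction attains (1) for a structured family in [7]. Phan, Flamich, Khisti and Asoodeh [8] bound the minimum of the left side of (1) using list couplings and Poisson matching. Angel and Spinka [9] study couplings that are nearly optimal for all pairs.

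For product channels, the closest result is due to Cubitt, Leung, Matthews and Winter [10]. They show that exact simulation with shared randomness has rate $\log\tau_{\max}(W)$. This implies that (1) can be attained for $W^{\otimes k}$ up to a factor $e^{o(k)}$. One-shot approximation guarantees appear in [11]. Under its hypotheses, Theorem 1 replaces the factor $e^{o(k)}$ by exactly one, and does so at several levels with the same coupling.

Our proof borrows likelihood-weighted selection from a random codebook [12], a moment method for upper tails [13], and the cancellation argument for convex sets [14].

## II. Background and Preliminaries

All alphabets are finite, and $n=|\mathcal X|$. Write $M(y)=\max_xP_x(y)$. The product $W^{\otimes k}$ has rows $P_{x_1}\otimes\cdots\otimes P_{x_k}$ for $x\in\mathcal X^k$. We use the following known result.

**Proposition 1** ([2, Theorem 4]). *If $\tau_{\max_2}(W)\le1$, then $W$ is tight.*

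Inequality (1) holds term by term. Hence a coupling is tight if and only if each $y$ appears with probability exactly $M(y)$. Equivalently, whenever $x^*$ maximizes $P_x(y)$,
$$\omega_x=y\ \Longrightarrow\ \omega_{x^*}=y\qquad\text{almost surely, for all }x.\tag{2}$$
Using independent tight couplings in the $k$ coordinates shows that powers of a tight channel are tight.

*Nested Observations.* Suppose now that the output is a tuple $(Y_1,\dots,Y_d)$. A coupling is *simultaneously tight* if it is tight for $(Y_1,\dots,Y_j)$ for every $j\le d$. In $W^{\otimes k}$, the $j$th output is the block of all $k$ copies of $Y_j$.

For a string $u=(y_1,\dots,y_j)$ of length $|u|=j$, let $P_x(u)$ be its probability under input $x$, and let $M(u)=\max_xP_x(u)$. We call strings with $M(u)>0$ *prefixes*. They form a tree, whose root is the empty string and whose leaves have length $d$. We write $u\preceq v$ if $v$ extends or equals $u$, and $u\prec v$ if also $u\ne v$. Put
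$$r_x(u)\triangleq P_x(u)/M(u).$$
Our two conditions are as follows.

**(A1)** For every nonempty prefix $u$, a unique input $o(u)$ maximizes $P_x(u)$. We call it the *owner* of $u$.

**(A2)** Whenever $|u|<d$ and $P_x(u)>0$, some child $v$ of $u$ has $0<P_x(v)<M(v)$.

Thus (A2) says that the next maximum-likelihood guess can be wrong, whatever the input and the observations so far.

Under (A1), the *margin* $\gamma$ is the largest number in $(0,1]$ such that $r_x(u)\le1-\gamma$ for all nonempty $u$ and all $x\ne o(u)$. Condition (A2) is equivalent to $\sigma<1$, where
$$\sigma\triangleq\max_{x,u:\ |u|<d,\ P_x(u)>0}\ \sum_{v\text{ child of }u}\frac{P_x(v)}{P_x(u)}\,r_x(v).$$
Let $N$ be the number of prefixes and $w$ the smallest positive entry of $W$.

Under (A1), call a family of leaves $(\omega_x)_x$ with $P_x(\omega_x)>0$ a *consistent configuration* if
$$u\preceq\omega_x\ \Longrightarrow\ u\preceq\omega_{o(u)}$$
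for every $x$ and every nonempty $u$. By (2), a coupling is simultaneously tight if and only if it is almost surely consistent.

## III. Simultaneously Tight Couplings for Product Channels

Our main result gives a sufficient condition that becomes easier to satisfy under products.

**Theorem 1** (Simultaneously Tight Coupling). *Let $W$ satisfy (A1), and put $\delta=\gamma/100$ and $t=\lceil\ln(4nN/(\delta w))\rceil$.*

*(i) The channel $W$ has a simultaneously tight coupling if*
$$2\sigma\le\left(\frac{\delta^2}{(2dt)^3}\right)^{2d+1}.\tag{3}$$

*(ii) If $W$ satisfies (A2), then $W^{\otimes k}$ has a simultaneously tight coupling for every $k\ge C\ln(2/\gamma)$. The constant $C$ depends only on upper bounds for $d$, $n$, $N$, $1/w$ and $1/(1-\sigma)$.*

The proof is in Appendix A. We percolate the prefix tree so that each $u$ is reached with probability $M(u)$, and delete the prefixes that make conflicting demands on their owner. Each input then selects a surviving leaf. This produces a consistent configuration whose marginals have a small relative error in every entry. The construction also works for all nearby channels, and convexity then removes the error.

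For a single output, we obtain a dichotomy.

**Corollary 1** (Channels without Ties). *Let $d=1$, and let $W$ satisfy (A1). If no input owns every output in its support, then $W^{\otimes k}$ is tight for all large $k$. Otherwise, for each $k\ge1$, $W^{\otimes k}$ is tight if and only if $W$ is.*

*Proof.* The first case is (A2). In the second, let $x_0$ own its whole support, and take a tight coupling of $W^{\otimes k}$. Keep the inputs $(x,x_0,\dots,x_0)$ and the first letter of their outputs. Such an output with first letter $y$ is owned by $(o(y),x_0,\dots,x_0)$. The resulting coupling of $W$ therefore satisfies (2). The converse was noted in Section II. ∎

If $n\ge2$, one row cannot strictly exceed another in every column. So the first case includes every channel with $n\ge2$, positive entries and unique column maxima. This is almost every channel on given alphabets of size at least two. For these channels,
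$$\tau_{\max_2}(W^{\otimes k})\ge\tau_{\max_2}(W)\,\tau_{\max}(W)^{k-1}\longrightarrow\infty,$$
as one sees by taking the second-best input in one coordinate and the best in the others. Large products thus violate the condition of Proposition 1 by an exponential factor and are nevertheless tight.

## IV. Couplings over Bayesian Networks

Consider a Bayesian network with source $X$ and sets of nodes $\emptyset=V_0\subset V_1\subset\dots\subset V_d$. Let $Y_j$ collect the nodes in $V_j\setminus V_{j-1}$. Under (A1) and (A2), Theorem 1 gives a coupling of sufficiently many parallel copies that is tight for every $V_j$. The remaining nodes can be drawn from their conditional laws. For cascades, the conclusion extends to all sets of nodes.

**Corollary 2** (Cascades). *Let $X\to Z_1\to\dots\to Z_d$ have positive transition matrices and alphabets of size at least two. Suppose each $P_{Z_i|X}$ has unique column maxima, as holds for almost every choice of the matrices. Then, for all large $k$, one coupling of $k$ parallel copies is tight for every nonempty $V\subseteq\{Z_1,\dots,Z_d\}$.*

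*Proof.* Take $Y_j=Z_{d+1-j}$. The probability of the prefix $(z_d,\dots,z_i)$ is $P_{Z_i|X}(z_i|x)$ times a positive factor independent of $x$. This gives (A1). No input owns every value of $Z_i$, and every extension has positive probability, so (A2) holds.

Take the coupling of Theorem 1, and let $Z_i$ be the member of $V$ nearest the source. The runs take at most as many distinct values on $V$ as on $(Z_i,\dots,Z_d)$. The latter number has mean $\tau_{\max}(P_{Z_i|X})^k=\tau_{\max}(P_{V|X})^k$.

Finally, each possible tie is a nontrivial polynomial equation in the transition probabilities, so ties occur on a null set. ∎

### A. Limits of the Construction

The next theorem rules out three strengthenings of Theorem 1.

**Theorem 2** (Impossibility Results). *There are channels with positive entries that have the following properties.*

*(a) A channel with outputs $(Y_1,Y_2)$ satisfies (A1) and (A2), yet for no $k$ is a coupling of $W^{\otimes k}$ tight for both $Y_1$ alone and $Y_2$ alone.*

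*(b) A channel with three inputs satisfies (A1), $\tau_{\max_2}(P_{Y_1|X})<1$ and $\tau_{\max_2}(P_{Y_1,Y_2|X})<1$, yet no $W^{\otimes k}$ has a simultaneously tight coupling.*

*(c) There are $3\times3$ channels with $d=1$, $w=1/5$, $\sigma\le9/10$ and arbitrarily small margin $\gamma>0$ such that $W^{\otimes k}$ is not tight for any $k<\log_5\frac1{15\gamma}$.*

Part (b) also shows that the coupling of [1, Theorem 1] cannot in general be made tight for the pair as well as the marginal, even if its hypothesis is imposed on both. The following examples prove the three parts in order.

*Example 1 (Non-nested sets).* We modify [6, Remark 10]. Let $Y_1,Y_2\in\{0,1\}$ have joint laws
$$P_1=\frac1{10}\begin{pmatrix}1&4\\4&1\end{pmatrix},\qquad P_2=\frac1{10}\begin{pmatrix}3&1\\1&5\end{pmatrix}.$$
Conditions (A1) and (A2) hold by inspection. For either output taken alone, the all-zero block is most likely under input $(1,\dots,1)$, since $0.5>0.4$.

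Suppose a coupling is tight for both outputs. By (2), whenever input $(2,\dots,2)$ produces two all-zero blocks, so does input $(1,\dots,1)$. This gives $0.3^k\le0.1^k$, a contradiction.

*Example 2 (Failure of (A2)).* Let $X,Y_2\in\{1,2,3\}$ and $Y_1\in\{*,1,2,3\}$. Set
$$\big(P_x(*,z)\big)_{x,z}=\frac1{100}\begin{pmatrix}5&4&2\\1&5&4\\4&1&5\end{pmatrix}.$$
Let $Y_1$ equal each numerical symbol other than $x$ with probability $1/100$, and equal $x$ with the remaining probability. When $Y_1\ne*$, let $Y_2$ be uniform. Then (A1) holds, and the two values of $\tau_{\max_2}$ are $0.13$ and $0.15$.

Suppose $W^{\otimes k}$ has a simultaneously tight coupling. Let $E_z$ be the event that some run has first block $(*,1,\dots,1)$ and a second block beginning with $z$. Put $\lambda=0.87^{k-1}/100$. Tightness at the two levels gives
$$\mathbb P(E_1\cup E_2\cup E_3)=11\lambda,\qquad\mathbb P(E_z)\le5\lambda.$$
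The inputs $(x,1,\dots,1)$ give $\mathbb P(E_z\cup E_{z'})\ge9\lambda$ for $z\ne z'$. Bonferroni's inequality now yields the contradiction
$$\mathbb P(E_1\cup E_2\cup E_3)\ge\sum_{z<z'}\mathbb P(E_z\cup E_{z'})-\sum_z\mathbb P(E_z)\ge12\lambda.$$

*Example 3 (Small margin).* For $0<\beta\le1/10$, let $W$ be circulant with first row $(p,p',1/5)$, where $p=2/5+\beta$ and $p'=2/5-\beta$. Then $4\beta\le\gamma\le5\beta$ and $\sigma\le9/10$.

Let $L$ be the set of values in a tight coupling of $W^{\otimes k}$. For any distinct outputs $y,y'$, some input gives each of them probability at least $(p')^k$. Hence
$$\mathbb P(y,y'\in L)=2p^k-\mathbb P(L\cap\{y,y'\}\ne\emptyset)\le2\big(p^k-(p')^k\big)\le4k\beta p^{k-1}.$$
Since $\mathbb E|L|=(3p)^k\ge6/5$, Jensen's inequality gives
$$\frac{(3p)^{2k}}6\le\mathbb E\big[|L|(|L|-1)\big]\le9^k\cdot4k\beta p^{k-1}.$$
Using $k\le2^k$, we get $\beta\ge p^{k+1}/(24k)\ge5^{-k}/60$. Thus $\gamma\ge5^{-k}/15$. ∎

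## V. Construction for Channels with Ties

It remains to examine (A1). Without it, even the case $d=1$ contains a zero-error coding problem. Let $G^{\boxtimes k}$ be the $k$th strong power of a graph $G$. Write $\chi_f$ for the fractional chromatic number and $\alpha$ for the independence number.

**Theorem 3** (Channels from Graphs). *Let $G$ be a finite nonempty graph without isolated vertices, and let $0<p<1/2$. There is a channel $W$ with $d=1$ satisfying (A2) such that, for every $k\ge1$,*
$$W^{\otimes k}\text{ is tight}\iff\chi_f(G^{\boxtimes k})\le p^{-k}.$$

Appendix B gives the construction. If $G$ is vertex-transitive with $g$ vertices, then $\chi_f(G^{\boxtimes k})=g^k/\alpha(G^{\boxtimes k})$ [16]. The criterion becomes
$$\alpha(G^{\boxtimes k})\ge(pg)^k.$$
Let $\Theta(G)$ be the Shannon capacity, which is both the limit and the supremum of $\alpha(G^{\boxtimes k})^{1/k}$. Then all large products are tight when $pg<\Theta(G)$, and none is tight when $pg>\Theta(G)$. The triangle with $p>1/3$ shows that (A1) cannot be dropped from Theorem 1.

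**Corollary 3** (Parity). *There is a finite channel $W$ such that $W^{\otimes k}$ is tight if and only if $k$ is even.*

*Proof.* Take the pentagon $C_5$ and $p=1/\sqrt5$. The criterion is $\alpha(C_5^{\boxtimes k})\ge5^{k/2}$. Shannon's code [17] attains this for even $k$. Lovász [18] proved $\alpha(C_5^{\boxtimes k})\le5^{k/2}$ for all $k$, and for odd $k$ the inequality is strict because $5^{k/2}$ is irrational. ∎

## VI. Conclusion and Future Directions

Under (A1) and (A2), large products have one coupling that represents maximal leakage exactly along a whole nested family. Removing the nesting or either condition can destroy this at every blocklength.

We have not characterized tight channels at blocklength one. Conditions (A1) and (A2) are also not necessary for each individual channel, and Corollary 1 treats the failure of (A2) only for $d=1$. It would be interesting to extend that dichotomy to several levels, and to find an efficient sampler for the couplings of Theorem 1.

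## Appendix A. Proof of Theorem 1

We first prove an approximate version, which does not involve the margin.

**Proposition 2.** *Let $W$ satisfy (A1), let $0<\delta\le1/100$, and let $t$ be an integer with $2nNe^{-t}\le\delta w$. Put $m=2dt$ and $\epsilon=\delta^2/m^3$. If $\sigma\le\epsilon^{2d+1}$, then there is a random consistent configuration such that*
$$|\mathbb P(\omega_x=\omega)-P_x(\omega)|\le5\delta P_x(\omega)\quad\text{for all inputs }x\text{ and leaves }\omega.$$

*Proof.* **Step 1: Heavy prefixes.** Call $v$ *heavy for $x$* if $r_x(v)\ge\epsilon^{|v|}$. The root and all prefixes owned by $x$ are heavy for $x$.

For any prefix $u$ and any level $j>|u|$, the definition of $\sigma$ gives
$$\sum_{v\succ u,\ |v|=j}P_x(v)r_x(v)\le\sigma P_x(u).$$
A heavy $v$ satisfies $M(v)\le\epsilon^{-2d}P_x(v)r_x(v)$. Summing over levels, we obtain
$$\sum_{v\succ u,\ v\text{ heavy for }x}M(v)\le d\epsilon P_x(u).\tag{4}$$

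For $u$ heavy for $x$, let $\Omega_x(u)$ be the set of leaves whose longest prefix that is heavy for $x$ is $u$. For fixed $x$, these sets partition the leaves. By (4),
$$P_x(\Omega_x(u))\ge(1-d\epsilon)P_x(u).\tag{5}$$

**Step 2: Percolation.** Retain the edge from each prefix $v$ to each child $c$ independently with probability $M(c)/M(v)\le1$. A prefix is *open* if its path from the root is retained. Thus $v$ is open with probability $M(v)$.

Let $[v]$ be the set of prefixes of $v$, including the root and $v$. For a nonempty set $F$ closed under taking prefixes, let $\mathbb P_F$ be the law conditioned on all of $F$ being open. If $f$ is the longest prefix of $v$ in $F$, then
$$\mathbb P_F(v\text{ open})=M(v)/M(f).\tag{6}$$
Together with (4), this gives, for every $x$,
$$\mathbb E_F\,\#\{v\notin F:\ v\text{ open and heavy for }x\}\le|F|d\epsilon.\tag{7}$$

Two open prefixes *clash* if they have the same owner and are incomparable under $\preceq$. A prefix $v$ is *alive* if it is open and no member of $[v]$ takes part in a clash. The alive prefixes include the root and are closed under taking prefixes. Those with a given owner form a chain.

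**Step 3: The surviving weight.** For $u$ heavy for $x$, define
$$R_x(u)=\sum_{\omega\in\Omega_x(u),\ \omega\text{ alive}}r_x(\omega).$$
We claim that
$$\mathbb P\big(u\text{ is alive and }R_x(u)<(1-3\delta)r_x(u)\big)\le2e^{-t}.\tag{8}$$

Fix $x$ and $u$, and put $r=r_x(u)$. Call $v$ *inner* if $u\prec v\preceq\omega$ for some $\omega\in\Omega_x(u)$. An inner prefix is not heavy for $x$, so $r_x(v)<\epsilon^{|v|}\le\epsilon r$. For $v$ inner or equal to $u$, put
$$S_v=\sum_{\omega\in\Omega_x(u),\ \omega\succeq v}r_x(\omega)\mathbf 1\{\omega\text{ open}\}.$$
Suppose $v\in F$, and group the leaves in this sum by their longest prefix $f$ in $F$. By (6), the group of $f$ contributes at most $r_x(f)$ in expectation. Therefore
$$\mathbb E_FS_u\le(1+|F|\epsilon)r\ \ (u\in F),\qquad\mathbb E_FS_v\le|F|\epsilon r\ \ (v\in F\text{ inner}).\tag{9}$$

*Lower tail of the open weight.* Put $s=t/(\delta r)$ and $h=s\epsilon r=t\delta/m^3<1$. Let
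$$\mu_v=\mathbb E_{[v]}S_v\le r_x(v),\qquad\phi_v=\mathbb E_{[v]}e^{-sS_v},\qquad z_v=s\mu_v(1-h)^{d-|v|}.$$
We show that $\phi_v\le e^{-z_v}$ by induction from the leaves, where equality holds.

For an inner child $c$ of $v$, put $p_c=M(c)/M(v)$. Since $z_c\le h$, the induction hypothesis gives $1-\phi_c\ge1-e^{-z_c}\ge(1-h)z_c$. By independence and the identity $\mu_v=\sum_cp_c\mu_c$,
$$\phi_v=\prod_c\big(1-p_c(1-\phi_c)\big)\le\exp\Big(-(1-h)\sum_cp_cz_c\Big)=e^{-z_v}.$$
By (5), $z_u\ge sr(1-d\epsilon-dh)\ge sr(1-\delta)$. Markov's inequality applied to $e^{-sS_u}$ now gives
$$\mathbb P_{[u]}\big(S_u<(1-2\delta)r\big)\le e^{-s\delta r}=e^{-t}.\tag{10}$$

*Upper tail of the deleted weight.* Define
$$D=\sum_{(\omega,v,v')}r_x(\omega)\mathbf 1\{\omega\text{ and }v'\text{ open}\}.$$
The sum is over triples with $\omega\in\Omega_x(u)$, $u\prec v\preceq\omega$, $v'\not\preceq\omega$ and $o(v')=o(v)$. If $u$ is alive, every open leaf of $\Omega_x(u)$ that is not alive is counted in $D$. In that case $R_x(u)\ge S_u-D$.

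Let $u\in F$ and $|F|\le m$. We bound $\mathbb E_FD$ in two parts.

First consider triples with $v'\notin F$. Condition further on $\omega$ being open. The set $F\cup[\omega]$ has at most $2m$ elements, and $v'$ lies outside it and is heavy for $o(v)$. There are at most $d$ choices of $v$. By (7) and (9), these triples contribute at most
$$d\cdot2md\epsilon\cdot\mathbb E_FS_u\le4m^3\epsilon r.$$

Next fix a nonempty $v'\in F$. By (7), the expected number of open $v$ with $o(v)=o(v')$ is at most $m+md\epsilon\le2m$. For each inner $v$, (9) gives $\mathbb E_{F\cup[v]}S_v\le2m\epsilon r$. Summing over $v'\in F$ gives at most another $4m^3\epsilon r$. Hence
$$\mathbb E_FD\le8m^3\epsilon r=8\delta^2r.\tag{11}$$

For $0\le i<t$, expand $i$ of the factors in $D^{i+1}$ as sums over triples. Conditioning on $u$ and on the events of $i$ triples opens a prefix-closed set of size at most $d+1+2di\le m$. So (11) gives $\mathbb E_{[u]}D^{i+1}\le8\delta^2r\,\mathbb E_{[u]}D^i$. It follows that
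$$\mathbb P_{[u]}(D>\delta r)\le(8\delta)^t\le e^{-t}.$$
Together with (10), this proves (8).

Let $\mathcal G$ be the event that $R_x(u)\ge(1-3\delta)r_x(u)$ for every $x$ and every alive $u$ that is heavy for $x$. A union bound gives
$$\mathbb P(\mathcal G^c)\le2nNe^{-t}\le\delta w.\tag{12}$$

**Step 4: Selection.** On $\mathcal G$, each input $x$ selects a leaf as follows.

1. Let $b_x$ be the longest alive prefix owned by $x$, or the root if there is none. In either case $r_x(b_x)=1$.
2. Let $u_x\succeq b_x$ be an alive prefix that is heavy for $x$ and has maximal length. Break ties by a fixed order.
3. Choose $u=u_x$ with probability $r_x(u_x)$, and otherwise choose $u=b_x$.
4. Choose $\omega_x$ among the alive leaves of $\Omega_x(u)$, giving $\omega$ probability $r_x(\omega)/R_x(u)$.

Every nonempty prefix $v$ of a selected leaf is alive, so $v\preceq b_{o(v)}\preceq\omega_{o(v)}$. The configuration is therefore consistent. Outside $\mathcal G$, use a fixed consistent configuration. One exists because $\mathbb P(\mathcal G)>0$.

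**Step 5: The marginals.** Leaves with $P_x(\omega)=0$ are never selected by $x$. Fix $x$ and $\omega\in\Omega_x(u)$ with $P_x(\omega)>0$.

Given any percolation outcome in $\mathcal G$, the prefix $u$ is chosen with probability at most $r_x(u)$. The leaf $\omega$ can be selected only if it is open. Using (12),
$$\mathbb P(\omega_x=\omega)\le M(\omega)\frac{r_x(\omega)}{1-3\delta}+\delta w\le(1+5\delta)P_x(\omega).$$

For the lower bound, take $F=[\omega]$. Let $\mathcal H$ be the event that $\mathcal G$ holds and that no open prefix outside $F$ is heavy for $x$ or for the owner of a member of $F$. At most $d+1$ inputs are involved, so (7) and (12) give
$$\mathbb P_F(\mathcal H^c)\le(d+1)^2d\epsilon+\frac{\delta w}{M(\omega)}\le2\delta.$$

When $F$ is open and $\mathcal H$ holds, $\omega$ is alive and $u_x=u$. The leaf $\omega$ is then selected with probability $r_x(u)r_x(\omega)/R_x(u)$, and $R_x(u)\le S_u$. The Cauchy–Schwarz inequality and (9) give
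$$\mathbb P(\omega_x=\omega)\ge P_x(\omega)\,r_x(u)\,\mathbb E_F\!\left[\frac{\mathbf 1_{\mathcal H}}{S_u}\right]\ge P_x(\omega)\,r_x(u)\,\frac{\mathbb P_F(\mathcal H)^2}{\mathbb E_FS_u}\ge P_x(\omega)\frac{(1-2\delta)^2}{1+\delta}.$$
This is at least $(1-5\delta)P_x(\omega)$. ∎

*Proof of Theorem 1(i).* Let $\mathcal A$ be the affine space of matrices that have unit row sums and vanish wherever $W$ does. On differences of its elements, use the norm
$$\|\Delta\|=\max_{x,\omega:\ P_x(\omega)>0}\frac{|\Delta(x,\omega)|}{P_x(\omega)}.$$
Let $\mathcal K\subseteq\mathcal A$ be the set of marginal matrices of random consistent configurations. It is the convex hull of finitely many points. We must show that $W\in\mathcal K$.

Put $\eta=10\delta=\gamma/10$, and take any $W'\in\mathcal A$ with $\|W'-W\|\le\eta$. This is a channel with the same support as $W$. It has the same owners, because $(1+\eta)(1-\gamma)<1-\eta$. Hence it has the same consistent configurations. Its parameters satisfy
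$$w'\ge w/2,\qquad\sigma'\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\sigma\le2\sigma.$$
By (3), Proposition 2 applies to $W'$. It gives $W''\in\mathcal K$ with
$$\|W''-W'\|\le5\delta(1+\eta)<\eta.$$

Suppose $W\notin\mathcal K$. Then some linear functional $\ell$ of dual norm one satisfies $\ell(K-W)<0$ for all $K\in\mathcal K$. Choose $W'$ above with $\ell(W'-W)=\eta$. The corresponding $W''$ has $\ell(W''-W)>0$, a contradiction. ∎

*Proof of Theorem 1(ii).* A prefix of $W^{\otimes k}$ is a $k$-tuple of prefixes of equal length, and $P_x$, $M$ and $r_x$ factor over coordinates. So $W^{\otimes k}$ satisfies (A1) with margin $\gamma$. It has $n^k$ inputs and at most $N^k$ prefixes, and its values of $w$ and $\sigma$ are $w^k$ and $\sigma^k$.

For $k\ge\ln(2/\gamma)$, its value of $t$ is $O(k)$. Condition (3) then follows from an inequality of the form
$$k\ln(1/\sigma)\ge C'\big(\ln(2/\gamma)+\ln k\big),$$
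where $C'$ depends only on upper bounds for $d,n,N,1/w$. Since $\sigma<1$, this holds for all $k\ge C\ln(2/\gamma)$, with $C$ as stated. ∎

## Appendix B. Proof of Theorem 3

We use two standard facts.

The first is the probabilistic form of Hall's theorem [15]. If a random subset $L$ of a finite set satisfies $\mathbb P(L\cap A\ne\emptyset)\ge P(A)$ for all $A$, then one can select an element of $L$ whose law is $P$. Make such a selection for every row, conditionally independently given $L$. This shows that a channel is tight whenever some $L$ satisfies
$$\mathbb P(y\in L)=M(y),\qquad\mathbb P(L\cap A\ne\emptyset)\ge P_x(A)\qquad\text{for all }y,x,A.\tag{13}$$
Conversely, the set of values of a tight coupling satisfies (13).

The second is that $\chi_f(H)\le1/z$ if and only if $H$ has a random independent set containing each vertex with probability exactly $z$ [16].

*The channel.* Put $a=1-2p$. Let $B$ be a set of $q$ new symbols, and put $\rho=1/(p(q-1))$. Choose $q$ so large that $\rho\le a/2$ and
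$$\rho\left[\frac1a+\frac{k(1-a/2)^{k-1}}{a^2}\Big(1+k\ln\frac1a\Big)\right]\le1\quad\text{for all }k\ge1.\tag{14}$$
This is possible because the bracket is bounded in $k$.

The input alphabet is $E(G)\cup B$, and the output alphabet is $V(G)\cup B$. An edge produces each of its endpoints with probability $p$, and each symbol of $B$ with probability $a/q$. A symbol of $B$ produces itself with probability $p$, and each other symbol of $B$ with probability $(1-p)/(q-1)$.

Every column has maximum $p$, and every entry other than $p$ is at most $\rho p<p$. Each row has a positive entry of the latter kind, so (A2) holds. In $W^{\otimes k}$, we have $M(y)=p^k$ for every $y$, and we write $M(A)=p^k|A|$.

*Necessity.* Let $L$ satisfy (13) for $W^{\otimes k}$. If $y$ and $y'$ are adjacent in $G^{\boxtimes k}$, some sequence of edges gives both probability $p^k$. Then $L$ meets $\{y,y'\}$ with probability at least $2p^k$, so almost surely it does not contain both. Thus $L\cap V(G)^k$ is a random independent set with marginals $p^k$.

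*Sufficiency.* Assume $\chi_f(G^{\boxtimes k})\le p^{-k}$. Partition the outputs outside $B^k$ into *cells* $V(G)^I\times\{f\}$, where $\emptyset\ne I\subseteq\{1,\dots,k\}$ and $f\in B^{I^c}$. Each cell is a copy of $G^{\boxtimes|I|}$, which is an induced subgraph of $G^{\boxtimes k}$. In each cell, choose a random independent set with marginals $p^k$.

The restriction $W_B$ of the channel to inputs in $B$ has
$$\tau_{\max_2}(W_B)=\frac{q(1-p)}{q-1}\le1.$$
By Proposition 1, $W_B^{\otimes k}$ is tight. Let $L_0\subseteq B^k$ satisfy (13) for it.

Make all these choices independently, and let $L$ be their union. It has the required marginals. For $x\in B^k$, the set $L_0$ already gives the inequalities in (13).

Fix $x\notin B^k$ and a subset $A$ of the support of $P_x$. This support meets each cell in a clique, possibly empty. One of these cliques is $T=\{y:P_x(y)=p^k\}$. Put
$$A_1=A\setminus(T\cup B^k),\quad u_0=P_x(A\cap T),\quad u_1=P_x(A_1),\quad z=P_x(A\mid B^k).$$
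The law $P_x(\cdot\mid B^k)$ is a mixture of rows of $W_B^{\otimes k}$, so $L_0$ meets $A$ with probability at least $z$. An independent set meets a clique at most once. Independence of the cells therefore gives
$$\mathbb P(L\cap A=\emptyset)\le(1-z)(1-u_0)e^{-M(A_1)}.\tag{15}$$

Outside $T$, some coordinate has transition probability at most $\rho p$. Hence $u_1\le\rho M(A_1)$. The Cauchy–Schwarz inequality, followed by a sum over the choice of that coordinate, also gives
$$u_1^2\le M(A_1)\sum_{y\notin T}\frac{P_x(y)^2}{p^k}\le M(A_1)\,k\rho\,(2p+\rho)^{k-1}\le M(A_1)\,k\rho\,(1-a/2)^{k-1}.$$

Let $\xi=u_1/(1-u_0)$. Since $u_0\le2p$, we have $\xi\le u_1/a$. We also have $1-\xi\ge P_x(B^k)\ge a^k$. The power series of the logarithm, the two bounds on $u_1$, and (14) now give
$$\ln\frac1{1-\xi}\le\xi+\xi^2\Big(1+\ln\frac1{1-\xi}\Big)\le\frac{u_1}a+\frac{u_1^2}{a^2}\Big(1+k\ln\frac1a\Big)\le M(A_1).$$
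Substituting in (15),
$$\mathbb P(L\cap A=\emptyset)\le(1-z)(1-u_0-u_1)\le1-u_0-u_1-zP_x(B^k)=1-P_x(A).$$
Thus (13) holds, and $W^{\otimes k}$ is tight. ∎
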